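\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{indentfirst}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\EV}{EV_{\mathcal{A},V}}

\begin{document}
\title{List Decoding of Fixed-Order Hyperderivative Reed-Solomon Codes up to Capacity for All Columnwise Algebraic Errors in Large Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The design of an error-correcting code usually starts from a metric that models the noise, and different metrics have led to different codes. Hyperderivative Reed-Solomon (HRS) codes of order $s$ were designed for the NRT metric, and their relative Hamming distance is at most $1/s$. In this paper, we show that one deterministic algorithm list decodes them within any fixed gap of capacity for every error model described by boundedly many polynomials of bounded degree in each column. For fixed $s$, the algorithm is polynomial in the field size $q$ whenever the dimension $t$ is at most a constant multiple of the characteristic $p$, and so over all prime fields. In particular, an HRS code of rate $R$ can be list decoded from a fraction $1-R-\varepsilon$ of arbitrarily placed wrong derivative values, and to the same radius in every poset metric. This takes time $q^{O_\varepsilon(s\lceil t/p\rceil)}$ for all $s$ and $q$. At a fixed relative Hamming radius $\delta$, this exponent is optimal up to a constant factor for $1/\delta\le s\le\min\{p,t\}$.
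\end{abstract}

\section{Introduction}

Let $\F$ denote the field with $q$ elements, and let $p$ be its characteristic. The words in this paper are matrices in $\Mat_{s\times r}(\F)$, of length $n=rs$. A channel is described by the set $\mathcal{E}$ of errors that it may add, which is usually a ball in some metric. To \emph{list decode} a code $\mathcal{C}$ against $\mathcal{E}$ is to find, for a received word $\y$, all $\boldsymbol{c}\in\mathcal{C}$ with $\y-\boldsymbol{c}\in\mathcal{E}$. The average size of this list is $|\mathcal{C}||\mathcal{E}|/q^n$. Hence some list is exponentially long as soon as the rate $R=\frac1n\log_q|\mathcal{C}|$ exceeds the \emph{capacity}
\[
1-\frac{\log_q|\mathcal{E}|}{n}
\]
by a positive constant. The basic algorithmic problem is to decode efficiently at every rate below the capacity.

The \emph{Hamming weight} $\omega_H$ of a word is the number of its non-zero entries. The standard optimal codes for this metric are the Reed-Solomon (RS) codes. They are decoded up to half the distance by the Welch-Berlekamp algorithm~\cite{WB}, and up to the Johnson radius by the Guruswami-Sudan algorithm~\cite{GS}. Brakensiek, Chen, Putterman, Zhang and Zheng~\cite{BCPZZ} recently reached capacity in large characteristic, by interpolating a differential equation that involves derivatives which were never transmitted. See also Jeronimo~\cite{Jer} and Harsha, Kumar and Saptharishi~\cite{HKS}.

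If each column of a word is rearranged as an $a\times b$ matrix, the sum of the ranks of these matrices is the \emph{sum-rank weight}. The standard optimal codes for the rank and sum-rank metrics are Gabidulin codes~\cite{Gab} and linearized RS codes~\cite{MSK}. They are built from skew polynomials and have decoders of their own.

The Niederreiter-Rosenbloom-Tsfasman (NRT) metric~\cite{Nie,RT} treats every entry below the first error of a column as lost. Its standard optimal codes are the Hyperderivative Reed-Solomon (HRS) codes~\cite{RT,Skr}, also called univariate multiplicity codes. A column of such a code consists of the first $s$ Taylor coefficients, at one point, of a polynomial of degree less than $t$. We put
\[
\kappa=\lceil t/p\rceil .
\]
Kopparty~\cite{Kop} and Guruswami and Wang~\cite{GW} decoded these codes up to capacity when $s$ and $p$ are large and errors are counted by whole columns. For the NRT metric, Gu and Zhang~\cite{GZ} gave a Welch-Berlekamp algorithm. Lei, Gu and Zhang~\cite{LGZ} then reached the relative NRT radius $1-R-\varepsilon$ for every $s$, in time polynomial in $n$ and $\log q$ for fixed $\varepsilon$ and $\kappa$.

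Gu and Zhang point out that HRS codes miss the Singleton bound in the Hamming metric. Indeed, a non-zero constant polynomial has relative Hamming weight $1/s$. The guarantees above also depend on the correct entries forming prefixes of the columns, and none of them applies once the first row is corrupted. Decoding the rows separately as RS codes helps only at rates below about $1/s$. The underlying difficulty is that values of scattered derivatives define a Birkhoff interpolation problem~\cite{LJR}, which may be singular even without errors. Unique decoding from such errors was studied by Kaltofen, Pernet and Yang~\cite{KPY}.

In this paper, we show that for list decoding the choice of the metric hardly matters to HRS codes. Fix $s$, $\gamma$ and $\varepsilon>0$, and attach to each column at most $\gamma$ polynomials of degree at most $\gamma$ in its entries. Suppose that membership in $\mathcal{E}$ depends only on which of these polynomials vanish. Our main result (Theorem~\ref{thm:main} with Lemma~\ref{lem:examples}) says that \emph{every HRS code whose rate is at least $\varepsilon$ below the capacity of $\mathcal{E}$ can be list decoded against $\mathcal{E}$ with $q^{O(\kappa)}$ operations and membership tests}. The evaluation points are arbitrary, the conditions on the errors may be nonlinear, and neither the code nor its encoding depends on $\mathcal{E}$. Over a prime field $\kappa\le s$, so the bound is polynomial in $q$. For balls in the Hamming metric, in any poset metric and in the sum-rank metric, the bound is $q^{O_\varepsilon(\kappa s)}$ uniformly in $s$. For the Hamming metric we also prove the following.
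\begin{enumerate}
\item The relative radius $1-R-\varepsilon$ is attained. At a fixed relative radius $\delta$, the exponent $\kappa s$ is optimal up to a constant factor if $1/\delta\le s\le\min\{p,t\}$ (Theorem~\ref{thm:hamming}).
\item If $p\ge t$, the list is a union of $n^{O_\varepsilon(s)}$ affine spaces of dimension at most $s/\varepsilon$. For fixed $s$ and $\varepsilon$, they can be found in time polynomial in $n$ and $\log q$ (Theorem~\ref{thm:large}).
\item Adding $O_\varepsilon(\kappa s)$ parity checks brings the Hamming distance within $\varepsilon n$ of $n-t$. For bounded $s$ and $\kappa$ and for $\log q=o(n)$, HRS codes themselves achieve the capacity of the $q$-ary symmetric channel (Theorem~\ref{thm:unique}).
\end{enumerate}
For the NRT metric alone, the time and list size bounds of~\cite{LGZ} are better than ours when $q$ or $s$ is large.

The use of untransmitted derivatives comes from~\cite{BCPZZ}; the case of one derivative is attributed in~\cite{LGZ} to Naskr\k{e}cki. Bounding the weight of the interpolation monomials and averaging their degree follows~\cite{HKS}. The differential equation is solved by the method of~\cite{Kop}. The new ingredient is the count of the interpolation constraints. The analyses in~\cite{BCPZZ,HKS,LGZ} use a correct prefix to eliminate variables through a backward Taylor expansion. We expand forward and eliminate nothing. The number of constraints is then bounded through a partition function and the Hilbert function of the set of allowed columns, so that each unit of codimension is worth one correct symbol, whatever the shape of the set.

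The rest of the paper is arranged as follows. Section 2 recalls hyperderivatives and HRS codes, and defines algebraic error sets. Section 3 presents the algorithm and proves the main theorem. Section 4 treats the Hamming and poset metrics.

\section{Preliminaries and Notation}

\subsection{Hyperderivatives}

Write $\mathcal{P}(t-1)$ for the space of polynomials in $\F[X]$ of degree less than $t$.

\begin{definition}
The hyperderivatives $\partial^{(l)}f$, $l\ge0$, of a polynomial $f$ are defined by
\[
f(X+T)=\sum_{l\ge0}\partial^{(l)}f(X)\,T^l .
\]
\end{definition}

If $f(\alpha+T)=\sum_k z_kT^k$, then the binomial theorem gives
\begin{equation}\label{eq:taylor}
\partial^{(l)}f(\alpha+T)=\sum_{i\ge0}\binom{l+i}{l}z_{l+i}T^i .
\end{equation}
We call $J_\alpha(f)=(z_0,\ldots,z_{s-1})$ the \emph{jet} of $f$ at $\alpha$. For $Q\in\F[X,Y_0,Y_1,\ldots]$, we put
\[
Q[f]=Q(X,f,\partial^{(1)}f,\partial^{(2)}f,\ldots)\in\F[X].
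\]
The \emph{weight} of a monomial $\mu=\prod_lY_l^{u_l}$ is $\wt(\mu)=\sum_l l\,u_l$, and likewise for monomials in variables $Z_0,Z_1,\ldots$.

\begin{definition}\label{def:vanish}
Let $\alpha\in\F$ and $S\subseteq\F^s$. Substitute in $Q$
\begin{equation}\label{eq:subst}
X=\alpha+T,\qquad Y_l=\sum_{i\ge0}\binom{l+i}{l}Z_{l+i}T^i .
\end{equation}
We say that $Q$ vanishes to order $m$ along $(\alpha,S)$ if the result is divisible by $T^m$ whenever $(Z_0,\ldots,Z_{s-1})$ is specialized to a point of $S$. The variables $Z_s,Z_{s+1},\ldots$ remain indeterminates.
\end{definition}

This condition is linear in $Q$. By~\eqref{eq:taylor}, it implies that $(X-\alpha)^m\mid Q[f]$ whenever $J_\alpha(f)\in S$.

\subsection{Metrics and Algebraic Error Sets}

Let $P$ be a partial order on the $n$ positions. The $P$-weight $\omega_P(A)$ of a matrix $A$ is the size of the smallest order ideal containing its support~\cite{BGL}. Thus $\omega_H\le\omega_P$. An antichain gives the Hamming weight, and one chain for each column gives the NRT weight. We denote the associated distances by $d_H$ and $d_P$.

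For $S\subseteq\F^s$, the \emph{Hilbert function} $H_S(x)$ is the dimension of the space of functions $S\to\F$ given by polynomials of total degree at most $x$. It is invariant under invertible affine maps, and $H_{S\cup S'}\le H_S+H_{S'}$.

\begin{definition}\label{def:alg}
Let $B\ge1$ be an integer.
\begin{enumerate}
\item[(1)] A set $S\subseteq\F^s$, together with an integer $0\le c(S)\le s$ called its codimension, is $B$-thin if $H_S(Ks)\le B^sK^{s-c(S)}$ for all integers $K\ge1$.
\item[(2)] A $B$-thin set $S$ is a $B$-cell if moreover $|S|\ge B^{-s}q^{s-c(S)}$.
\item[(3)] A set $\mathcal{E}\subseteq\Mat_{s\times r}(\F)$ is $B$-algebraic if there are families $\mathcal{S}_1,\ldots,\mathcal{S}_r$, each consisting of at most $B^s$ $B$-cells, such that $\mathcal{E}$ is a union of sets $S_1\times\cdots\times S_r$ with $S_j\in\mathcal{S}_j$. Here a matrix is identified with the tuple of its columns.
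\end{enumerate}
\end{definition}

There is no restriction on how many products occur in (3), or on which ones. The next lemma shows that the definition covers the error sets of the introduction.

\begin{lemma}\label{lem:examples}
The following hold for all $q$ and $r$.
\begin{enumerate}
\item[(1)] Every union of coordinate subspaces is $4$-algebraic. This includes the balls centered at zero in every poset metric.
\item[(2)] If $s=ab$, every ball centered at zero in the sum-rank metric is $16$-algebraic.
\item[(3)] For each column, let at most $\gamma$ polynomials of degree at most $\gamma$ in its entries be given. If membership in $\mathcal{E}$ depends only on which of these polynomials vanish, then $\mathcal{E}$ is $B$-algebraic for some $B$ depending only on $s$ and $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le u\le s$ and $K\ge1$, we have
\begin{equation}\label{eq:binom}
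\binom{Ks+u}{u}=\prod_{i=1}^u\frac{Ks+i}{i}\le K^u\binom{s+u}{u}\le4^sK^u .
\end{equation}

(1) By~\eqref{eq:binom}, each of the $2^s$ coordinate subspaces of $\F^s$ is a $4$-cell with its usual codimension.

(2) For $0\le\rho\le\min\{a,b\}$, let $S$ be the set of $a\times b$ matrices of rank at most $\rho$, and put $u=s-(a-\rho)(b-\rho)$. After $\rho$ spanning columns are moved to the front, an element of $S$ has the form $(U\mid UU')$, with $U$ of size $a\times\rho$ and $U'$ of size $\rho\times(b-\rho)$. So $S$ is a union of at most $2^s$ images of quadratic maps on $\F^u$, and
\[
H_S(Ks)\le2^s\binom{2Ks+u}{u}\le16^sK^u .
\]
The pairs $(U,U')$ with $\operatorname{rank}U=\rho$ give distinct matrices, so $|S|\ge q^u/4$. Hence $S$ is a $16$-cell of codimension $(a-\rho)(b-\rho)$. A sum-rank ball is a union of products of these cells.

(3) We use the following facts on an irreducible variety $\mathcal{Z}\subseteq\overline{\mathbb{F}}_q^{\,s}$ of dimension $u$ and degree $\Delta$. Its Hilbert function at $x$ is at most $\Delta\binom{x+u}{u}$~\cite{Cha}. It has $O_{s,\Delta}(q^u)$ points in $\F^s$, and it has $q^u+O_{s,\Delta}(q^{u-1/2})$ such points if it is defined over $\F$~\cite{LW}. We also use B\'ezout's inequality: the degrees of the components of an intersection add up to at most the product of the degrees.

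Fix a column. It suffices to cover $\F^s$ by boundedly many cells, on each of which every given polynomial vanishes either everywhere or nowhere. Starting from the whole space, we process an irreducible variety $\mathcal{Z}$ as follows.
\begin{itemize}
\item If $\mathcal{Z}$ is not defined over $\F$, its rational points lie in its intersection with its Frobenius conjugate. We process the components of this intersection.
\item Otherwise, let $g$ be the product of those given polynomials that do not vanish identically on $\mathcal{Z}$. We record $S=\{z\in\mathcal{Z}\cap\F^s:g(z)\ne0\}$ and process the components of $\mathcal{Z}\cap\{g=0\}$.
\end{itemize}
The dimension drops at each step. By B\'ezout's inequality, the number and the degrees of all varieties that occur are bounded in terms of $s$ and $\gamma$. The recorded sets cover $\F^s$ and have the required vanishing property. If $q\ge q_0(s,\gamma)$, a set $S$ recorded from a variety of dimension $u$ and degree $\Delta$ has $|S|\ge q^u/2$, and $H_S(Ks)\le\Delta4^sK^u$ by~\eqref{eq:binom}. So it is a $B$-cell of codimension $s-u$ for a suitable $B$. If $q<q_0(s,\gamma)$, we take $B\ge q_0$ and use the $q^s$ single points as cells of codimension $s$.
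\end{proof}

\subsection{Hyperderivative Reed-Solomon Codes}

Let $\mathcal{A}=(\alpha_1,\ldots,\alpha_r)$ consist of distinct elements of $\F$, let $V=(v_{i,j})$ be an $s\times r$ matrix with entries in $\F^*$, and let $1\le t\le n$.

\begin{definition}
The HRS code $HRS(\mathcal{A},V,t-1)$ of order $s$ is the image of the map
\[
\EV:\mathcal{P}(t-1)\to\Mat_{s\times r}(\F),\qquad
f\mapsto\bigl(v_{i,j}\,\partial^{(i-1)}f(\alpha_j)\bigr)_{1\le i\le s,\ 1\le j\le r}.
\]
\end{definition}

Column $j$ of $\EV(f)$ is zero exactly when $(X-\alpha_j)^s\mid f$. So a non-zero $f$ has more than $(n-t)/s$ non-zero columns, and the code has rate $R=t/n$. We do not assume that $s\le p$.

\section{The List Decoding Algorithm of HRS Codes}

Fix a rational number $0<\varepsilon<1$ and an integer $B\ge1$. For $1\le j\le r$, let $\mathcal{S}_j$ be a family of at most $B^s$ $B$-thin sets, each given by its elements and its codimension. For a received word $\y$ and $f\in\mathcal{P}(t-1)$, define
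\[
\agr(f,\y)=\sum_{j=1}^r\max\bigl\{c(S):S\in\mathcal{S}_j\text{ contains column $j$ of }\y-\EV(f)\bigr\},
\]
where the maximum of the empty set is $0$. For $S\in\mathcal{S}_j$, put
\[
S^{(j)}=\bigl\{(z_0,\ldots,z_{s-1})\in\F^s:(y_{i,j}-v_{i,j}z_{i-1})_{1\le i\le s}\in S\bigr\}.
\]
Column $j$ of $\y-\EV(f)$ lies in $S$ if and only if $J_{\alpha_j}(f)\in S^{(j)}$. The sets $S$ and $S^{(j)}$ have the same Hilbert function.

Let $\lambda$ be the least positive integer such that
\begin{equation}\label{eq:lambda}
\varepsilon\lambda\ge\beta+5,\qquad\text{where }\beta=\bigl\lceil2+2\ln\bigl(B(\lambda+3)\bigr)\bigr\rceil,
\end{equation}
and put
\begin{equation}\label{eq:param}
K=\lceil\exp(\lambda)\rceil,\qquad\theta=Ks,\qquad D=(\lambda+4)\theta,\qquad
m(S)=\theta\max\{0,\ \lambda c(S)-\beta s\}.
\end{equation}
Since $\lambda=O(\varepsilon^{-1}\ln(2B/\varepsilon))$, we have $D\le(2B/\varepsilon)^{O(1/\varepsilon)}s$. Algorithm~\ref{alg} finds all messages with agreement at least $t+\varepsilon n$.

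\begin{algorithm}[ht]
\small
\DontPrintSemicolon
\KwIn{$\varepsilon,B$, the code $HRS(\mathcal{A},V,t-1)$, the families $\mathcal{S}_1,\ldots,\mathcal{S}_r$, and $\y\in\Mat_{s\times r}(\F)$}
\KwOut{All $f\in\mathcal{P}(t-1)$ with $\agr(f,\y)\ge t+\varepsilon n$}
\eIf{$p\le D$}{$\mathcal{L}\leftarrow\mathcal{P}(t-1)$\;}{
Compute a non-zero $Q\in\F[X,Y_0,\ldots,Y_D]$, of degree less than $\theta n$ in $X$ and of total degree at most $D$ in the $Y_l$, which vanishes to order $m(S)$ along $(\alpha_j,S^{(j)})$ for all $j$ and all $S\in\mathcal{S}_j$\label{step:int}\;
$\mathcal{L}\leftarrow\{f\in\mathcal{P}(t-1):Q[f]=0\}$\label{step:solve}\;
}
Return $\{f\in\mathcal{L}:\agr(f,\y)\ge t+\varepsilon n\}$\;
\caption{List Decoding Algorithm of HRS codes}\label{alg}
\end{algorithm}

We first illustrate the condition in Step~\ref{step:int} on a small case.

\begin{example}
Let $s=2$, let $p$ be odd, and let $S=\{(z_0,z_1):z_0^2+z_1^2=1\}$. Knowing that $J_\alpha(f)\in S$ determines neither entry of the jet. Under the substitution~\eqref{eq:subst}, the polynomial $G=Y_0^2+Y_1^2-1$ becomes
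\[
(Z_0^2+Z_1^2-1)+(2Z_0Z_1+4Z_1Z_2)T\pmod{T^2}.
\]
So $G$ vanishes to order $1$ along $(\alpha,S)$, and $G^2$ vanishes to order $2$ at the price of degree $4$. But
\[
Q=G-(X-\alpha)(2Y_0Y_1+4Y_1Y_2)
\]
also vanishes to order $2$, and its degree in the $Y_l$ is only $2$. The variable $Y_2$, which stands for a derivative that was not transmitted, has increased the order of vanishing without increasing this degree.
\end{example}

To prove that the algorithm is correct, we begin by counting monomials. Let $\pi(w)$ be the number of monomials of weight at most $w$ in $Y_s,\ldots,Y_D$. Let $\pi_\infty(w)$ be the same number for all the variables $Y_s,Y_{s+1},\ldots$. Both are zero for $w<0$. Monomials correspond to integer partitions, and part (1) below is in the spirit of the estimate of Erd\H{o}s and Lehner~\cite{EL} for the number of parts.

\begin{lemma}\label{lem:partition}
There is an integer $W\ge0$ with the following properties.
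\begin{enumerate}
\item[(1)] At least $\pi(W)/(\lambda+3)$ of the monomials counted by $\pi(W)$ have degree at most $(\lambda+3)\theta$.
\item[(2)] For every integer $x\ge0$, we have $\pi_\infty(W+x)\le\exp(s+x/\theta)\,\pi(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\pi$ has polynomial growth, so some integer $W\ge0$ maximizes $\pi(w)\exp(-w/\theta)$. Then
\begin{equation}\label{eq:tilt}
\pi(W+x)\le\exp(x/\theta)\,\pi(W)\qquad\text{for all integers $x$, positive or negative.}
\end{equation}
Let $\varphi(x)=1/(\exp(x/\theta)-1)=\sum_{i\ge1}\exp(-ix/\theta)$ for $x>0$. This function is decreasing, and
\[
\int_x^\infty\varphi(u)\,du=\theta\ln(1+\varphi(x)),\qquad
\varphi(s)\le K,\qquad
\varphi(D)=\frac1{\exp(\lambda+4)-1}\le\frac1K .
\]

(1) Among the monomials counted by $\pi(W)$, exactly $\pi(W-il)$ are divisible by $Y_l^i$, for $s\le l\le D$. By~\eqref{eq:tilt}, the average degree of these $\pi(W)$ monomials is
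\[
\sum_{l=s}^D\sum_{i\ge1}\frac{\pi(W-il)}{\pi(W)}\le\sum_{l\ge s}\varphi(l)\le K+\theta\ln(1+K)\le(\lambda+2)\theta .
\]
Here we used $K\le\theta$ and $1+K\le\exp(\lambda+1)$. By Markov's inequality, the proportion with degree greater than $(\lambda+3)\theta$ is at most $(\lambda+2)/(\lambda+3)$.

(2) Let $\mu$ run over the monomials in $Y_{D+1},Y_{D+2},\ldots$. By~\eqref{eq:tilt},
\[
\pi_\infty(W+x)=\sum_\mu\pi(W+x-\wt(\mu))\le\exp(x/\theta)\,\pi(W)\prod_{l>D}(1+\varphi(l)).
\]
The logarithm of the product is at most $\sum_{l>D}\varphi(l)\le\theta\ln(1+\varphi(D))\le\theta/K=s$.
\end{proof}

\begin{lemma}\label{lem:exist}
A polynomial $Q$ as in Step~\ref{step:int} exists.
\end{lemma}

\begin{proof}
Take $W$ from Lemma~\ref{lem:partition}. We look for $Q$ in the span of the monomials
\[
X^a\,Y_0^{u_0}\cdots Y_{s-1}^{u_{s-1}}\,\mu,\qquad0\le a<\theta n,\quad0\le u_0,\ldots,u_{s-1}<K,
\]
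where $\mu$ is a monomial in $Y_s,\ldots,Y_D$ of weight at most $W$ and degree at most $(\lambda+3)\theta$. The factor in $Y_0,\ldots,Y_{s-1}$ has degree at most $\theta$ and weight at most $s\theta$. So the total degree in the $Y_l$ is at most $D$, and the total weight is at most $W+s\theta$. By Lemma~\ref{lem:partition}(1), the number of unknown coefficients is at least
\begin{equation}\label{eq:unknowns}
\frac{\theta nK^s\pi(W)}{\lambda+3}.
\end{equation}

Fix $j$ and $S\in\mathcal{S}_j$, and write $c=c(S)$ and $m=m(S)$. If $m=0$ there is no constraint, so assume that $m=\theta(\lambda c-\beta s)>0$. Make the substitution~\eqref{eq:subst} with $\alpha=\alpha_j$, and write the result as
\[
\sum_{i\ge0}\sum_\nu Q_{i,\nu}(Z_0,\ldots,Z_{s-1})\,\nu\,T^i,
\]
where $\nu$ runs over the monomials in $Z_s,Z_{s+1},\ldots$. The substitution has two properties.
\begin{itemize}
\item Raising the index of a variable by one costs one factor $T$. Hence $Q_{i,\nu}=0$ unless $\wt(\nu)\le W+s\theta+i$.
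\item The variables $Z_0,\ldots,Z_{s-1}$ arise only from $Y_0,\ldots,Y_{s-1}$. Hence $\deg Q_{i,\nu}\le\theta$.
\end{itemize}
We need each $Q_{i,\nu}$ with $i<m$ to vanish on $S^{(j)}$. By the second property, one pair $(i,\nu)$ imposes at most $H_S(\theta)\le B^sK^{s-c}$ independent linear constraints on $Q$. By the first property and Lemma~\ref{lem:partition}(2), the number of pairs to be considered is at most
\[
m\,\pi_\infty(W+s\theta+m)\le\theta\lambda s\,\exp(2s+\lambda c-\beta s)\,\pi(W).
\]
Since $\exp(\lambda c)\le K^c$, the set $S$ imposes at most
\[
\theta\lambda sK^s\pi(W)\bigl(B\exp(2-\beta)\bigr)^s
\]
independent constraints. There are at most $rB^s$ pairs $(j,S)$, and $B^2\exp(2-\beta)\le(\lambda+3)^{-2}$ by~\eqref{eq:lambda}. Thus the whole homogeneous system has rank at most
\[
\theta nK^s\pi(W)\,\frac{\lambda}{(\lambda+3)^2}.
\]
This is less than~\eqref{eq:unknowns}, so there is a non-zero solution.
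\end{proof}

\begin{lemma}\label{lem:root}
If $Q$ is as in Step~\ref{step:int} and $f\in\mathcal{P}(t-1)$ satisfies $\agr(f,\y)\ge t+\varepsilon n$, then $Q[f]=0$.
\end{lemma}

\begin{proof}
Let $c_j$ be the contribution of column $j$ to $\agr(f,\y)$. By the remark after Definition~\ref{def:vanish}, $Q[f]$ vanishes at $\alpha_j$ to order at least $\theta(\lambda c_j-\beta s)$. The sum of these orders is at least
\[
\theta\bigl(\lambda(t+\varepsilon n)-\beta n\bigr)\ge\theta(\lambda t+5n)
\]
by~\eqref{eq:lambda}. On the other hand, $\deg Q[f]<\theta n+Dt\le\theta(\lambda t+5n)$, because $t\le n$. Therefore $Q[f]=0$.
\end{proof}

The next lemma is Kopparty's method~\cite{Kop}; see also~\cite{LGZ} for the dependence on $\kappa$. We include the proof because Section 4 uses its notation.

\begin{lemma}\label{lem:solve}
If $p>D$, then Step~\ref{step:solve} can be carried out in time $q^{O(\kappa D)}$.
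\end{lemma}

\begin{proof}
Put $Q_0=Q$. As long as $Q_u$ involves some $Y_l$, let $Q_{u+1}$ be its partial derivative with respect to the $Y_l$ of largest index that occurs. Since $D<p$, all these polynomials are non-zero. After at most $D$ steps we reach a non-zero polynomial in $X$ alone. So every solution $f$ of $Q[f]=0$ satisfies $Q_u[f]=0$ and $Q_{u+1}[f]\ne0$ for some $u$. Let $h\le D$ be the largest index of a variable $Y_h$ in this $Q_u$.

Put $N=\theta n+Dt$. As $s,\theta\le D<q$ and $r\le q$, we have $\deg Q_{u+1}[f]<N\le q^4$. Hence there is $\xi\in\mathbb{F}_{q^4}$ with $Q_{u+1}[f](\xi)\neq0$. Write $f(\xi+T)=\sum_kz_kT^k$ and
\[
\sigma=Q_{u+1}(\xi,z_0,\ldots,z_h)\ne0 .
\]
For $i\ge1$, by~\eqref{eq:taylor}, the coefficient of $T^i$ in the identity $Q_u[f](\xi+T)=0$ gives
\begin{equation}\label{eq:rec}
\binom{h+i}{h}\sigma z_{h+i}+R_i(z_0,\ldots,z_{h+i-1})=0,
\end{equation}
where the polynomial $R_i$ depends only on $Q_u$ and $\xi$. By Lucas' theorem, $\binom kh\ne0$ in $\F$ whenever the remainder of $k$ modulo $p$ exceeds $h$. For such $k$, equation~\eqref{eq:rec} determines $z_k$ from the earlier coefficients. There are at most $\kappa(D+1)$ other indices $k<t$, and $z_k=0$ for $k\ge t$.

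We try all $u$, all $\xi$ and all values in $\mathbb{F}_{q^4}$ of these free coefficients. For each choice with $\sigma\ne0$ we compute $f$, and we keep it if $f\in\F[X]$ and $Q[f]=0$.
\end{proof}

We now bound the running time of Algorithm~\ref{alg}. Since $n\le sq$ and $B^s\le2^D$, one agreement can be computed in time $q^{O(D)}$. If $p\le D$, then $t\le\kappa D$, so there are at most $q^{\kappa D}$ messages to test. Suppose that $p>D$. Then $n\le q^2$ and $m(S)\le Ds<q^2$. The linear system of Step~\ref{step:int} has at most $\theta n4^{D+1}$ unknowns. We write one equation for each $j$, each $S\in\mathcal{S}_j$, each point of $S^{(j)}$, each $i<m(S)$ and each monomial of degree at most $D$ in $Z_s,\ldots,Z_{D+m(S)}$. These $q^{O(D)}$ equations can be formed and solved in time $q^{O(D)}$. Note that the algorithm does not need to know $W$. Together with Lemmas~\ref{lem:exist}--\ref{lem:solve}, this proves the following theorem.

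\begin{theorem}\label{thm:thin}
Let each $\mathcal{S}_j$ consist of at most $B^s$ $B$-thin sets. For every HRS code over any finite field and every received word $\y$, Algorithm~\ref{alg} returns exactly the $f\in\mathcal{P}(t-1)$ with $\agr(f,\y)\ge t+\varepsilon n$. Its running time, and hence its output size, is at most $q^{C\kappa s}$, where $\kappa=\lceil t/p\rceil$ and $C=(2B/\varepsilon)^{O(1/\varepsilon)}$.
\end{theorem}

Our main theorem follows by comparing codimension with volume.

\begin{theorem}\label{thm:main}
Let $\mathcal{E}\subseteq\Mat_{s\times r}(\F)$ be a non-empty $B$-algebraic set, given by its families of cells and a membership test. Let $0<\varepsilon<1$ and $\kappa=\lceil t/p\rceil$. If
\[
\frac tn\le1-\frac{\log_q|\mathcal{E}|}{n}-\varepsilon,
\]
then for all $\mathcal{A}$, $V$ and $\y$, the set $\{f\in\mathcal{P}(t-1):\y-\EV(f)\in\mathcal{E}\}$ has at most $q^{C\kappa s}$ elements, where $C=(2B/\varepsilon)^{O(1/\varepsilon)}$. It can be computed deterministically with at most $q^{C\kappa s}$ operations and membership tests. Conversely, every code of rate at least $1-\frac1n\log_q|\mathcal{E}|+\varepsilon$ has a list of size at least $q^{\varepsilon n}$.
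\end{theorem}

\begin{proof}
For the first assertion we may decrease $\varepsilon$ slightly and assume that it is rational. If $q<B^{2/\varepsilon}$, then $t\le\kappa B^{2/\varepsilon}$, and we test all messages. Assume that $q\ge B^{2/\varepsilon}$. If $\y-\EV(f)\in\mathcal{E}$, then this matrix lies in a product of cells $S_1\times\cdots\times S_r\subseteq\mathcal{E}$. Hence
\[
B^{-n}q^{\,n-\sum_jc(S_j)}\le|\mathcal{E}|\le q^{\,n-t-\varepsilon n},
\]
and so
\[
\agr(f,\y)\ge\sum_jc(S_j)\ge t+\varepsilon n-n\log_qB\ge t+\varepsilon n/2 .
\]
We apply Theorem~\ref{thm:thin} with $\varepsilon/2$ and test each output for membership. The converse holds because the average list size of a code $\mathcal{C}$ is $|\mathcal{C}||\mathcal{E}|/q^n$.
\end{proof}

Some hypothesis on the structure of $\mathcal{E}$ is necessary. Let $t=\lfloor n/4\rfloor$, let $q\ge(r+1)^{4t}$ be prime, let $\alpha_j=j$, and let $V$ be the all-ones matrix. Take for $\mathcal{E}$ the matrices whose entries are represented by integers in $[0,\sqrt q]$. Its capacity tends to $1/2$. Nevertheless $\EV(f)\in\mathcal{E}$ for every $f\in\mathcal{P}(t-1)$ with integer coefficients in $[0,q^{1/4}]$. So the list of $\y=\boldsymbol{0}$ has at least $q^{t/4}$ elements.

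\section{HRS Codes under the Hamming and Poset Metrics}

In this section $0<\varepsilon<1$ is a fixed rational number, $B=4$, and each $\mathcal{S}_j$ is the family of coordinate subspaces of $\F^s$. Then $\agr(f,\y)=n-d_H(\y,\EV(f))$.

\begin{theorem}\label{thm:hamming}
Let $P$ be any partial order on the $n$ positions, and let $0\le e\le n-t-\varepsilon n$.
\begin{enumerate}
\item[(1)] All $f\in\mathcal{P}(t-1)$ with $d_P(\y,\EV(f))\le e$ can be listed in time $q^{O_\varepsilon(\kappa s)}$. In particular, this holds for the Hamming metric.
\item[(2)] If $0<\delta\le1$ and $1/\delta\le s\le\min\{p,t\}$, then the Hamming ball of radius $\delta n$ centered at zero contains at least $q^{\delta\kappa s/4}$ codewords.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $d_H\le d_P$, part (1) follows from Theorem~\ref{thm:thin}.

For (2), put $u=\lfloor\delta s\rfloor\ge\delta s/2$. Consider the span of the monomials $X^k$ such that $k<t$ and the remainder of $k$ modulo $p$ is less than $u$. By Lucas' theorem, its elements satisfy $\partial^{(l)}f=0$ for $u\le l<p$. Their codewords are supported on the first $u$ rows, so they have weight at most $\delta n$. The dimension of the span is $u$ if $t\le p$, and at least $u\lfloor t/p\rfloor\ge u\kappa/2$ otherwise.
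\end{proof}

By part (2), no decoder that writes out the list element by element can be polynomial in $n$ and $\log q$. We show next that for $p\ge t$ the list has a short description which can be computed that fast when $s$ is fixed. We begin with a Wronskian argument of the kind used by Guruswami and Kopparty~\cite{GK}.

\begin{lemma}\label{lem:wronskian}
Let $p\ge t$, and let $I$ be a set of at least $t+\varepsilon n$ positions. The space $U$ of all $f\in\mathcal{P}(t-1)$ such that $\EV(f)$ vanishes on $I$ has dimension at most $s/\varepsilon$.
\end{lemma}

\begin{proof}
Let $w=\dim U$, and assume that $w>s$. For a basis $f_0,\ldots,f_{w-1}$, put $\Omega=\det(\partial^{(l)}f_a)_{0\le l,a<w}$. A change of basis multiplies $\Omega$ by a non-zero constant, and $\deg\Omega\le wt$. Choose a monic basis with degrees $k_0<\cdots<k_{w-1}<p$. The coefficient of $X^{\sum_a(k_a-a)}$ in $\Omega$ is
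\[
\det\left(\binom{k_a}{l}\right)_{0\le l,a<w}=\frac{\prod_{a<b}(k_b-k_a)}{\prod_{l<w}l!}\ne0 .
\]
Hence $\Omega\ne0$.

Suppose that $I$ has $c_j$ positions in column $j$. Choose a basis whose orders of vanishing at $\alpha_j$ are $\nu_0<\cdots<\nu_{w-1}$. These orders avoid $c_j$ of the integers $0,\ldots,s-1$. So $\nu_a\ge a$ for all $a$, and $\nu_a\ge a+c_j$ for $a\ge s$. Thus $\Omega$ vanishes at $\alpha_j$ to order at least $\sum_a(\nu_a-a)\ge c_j(w-s)$. Summing over $j$ gives $|I|(w-s)\le wt$, and therefore $w\le s|I|/(|I|-t)\le s/\varepsilon$.
\end{proof}

List size bounds independent of $q$ were obtained for RS codes in~\cite{Jer}. The use of zero patterns in the next proof follows the approach of~\cite{LGZ} for the NRT metric.

\begin{theorem}\label{thm:large}
If $p\ge t$, then the list in Theorem~\ref{thm:hamming}(1) is a union of $n^{O_\varepsilon(s)}$ affine subspaces of $\mathcal{P}(t-1)$, each of dimension at most $s/\varepsilon$. These subspaces can be computed deterministically in time $n^{O_\varepsilon(s^2)}\operatorname{poly}(\log q)$.
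\end{theorem}

\begin{proof}
We use the notation of Lemma~\ref{lem:solve}. If $q<N$, then Theorem~\ref{thm:hamming} lists the messages one by one within the stated bounds. Assume that $q\ge N$. We first describe all candidates by few parameters. If $p\le D$, we simply use the $t\le D$ coefficients of $f$ as parameters.

If $p>D$, the point $\xi$ can be chosen from a fixed $N$-element subset of $\F$. Fix $u$ and $\xi$, and regard $\sigma$ as a polynomial in the parameters $z_0,\ldots,z_h$. We claim that for $i\ge1$ and $h+i<t$, equation~\eqref{eq:rec} gives
\[
z_{h+i}=\frac{\Phi_i(z_0,\ldots,z_h)}{\sigma^{2i-1}},\qquad\deg\Phi_i\le(2i-1)D .
\]
Indeed, $\binom{h+i}{h}\ne0$ because $h+i<p$. A monomial of $R_i$ has degree at most $D$. By~\eqref{eq:taylor}, its factors $z_{h+i_1},\ldots,z_{h+i_a}$ of index greater than $h$ satisfy $i_1+\cdots+i_a\le i$, and each $i_b$ is less than $i$. Hence $\sum_b(2i_b-1)\le2i-2$. By induction, $\sigma^{2i-2}R_i$ is a polynomial in the parameters of degree at most $D+(2i-2)D$, which proves the claim. The $\Phi_i$ can be computed with $(nD)^{O(D)}$ field operations.

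After multiplication by $\sigma^{2t}$, the entries of $\y-\EV(f)$ become polynomials in the parameters. So in both cases we obtain at most $DN$ tuples $(g_1,\ldots,g_n)$ of polynomials of degree at most $2tD+1$ in at most $D+1$ variables. For every $f$ in the list, the set of positions where $\EV(f)$ agrees with $\y$ is a \emph{zero pattern} $\{a:g_a(z)=0\}$ of one of these tuples.

Over any field, $k$ polynomials of degree at most $\Delta$ in $v$ variables have at most $\binom{k\Delta+v}{v}$ zero patterns~\cite{RBG}. In our case this is $(nD)^{O(D)}$. We list the zero patterns of $(g_1,\ldots,g_k)$ over $\overline{\mathbb{F}}_q$ for $k=1,\ldots,n$ in turn, by testing the two extensions of each pattern found for $k-1$. A set $I\subseteq\{1,\ldots,k\}$ is a pattern if and only if the system
\[
g_a=0\quad(a\in I),\qquad1-x\prod_{a\le k,\ a\notin I}g_a=0
\]
has a solution, where $x$ is a new variable. By the effective Nullstellensatz~\cite{Kol}, polynomials $G_a$ of degree at most $\Delta$ in $v\ge2$ variables have no common zero if and only if $1=\sum_aA_aG_a$ with $\deg(A_aG_a)\le\max\{3,\Delta\}^v$. Each test is therefore a linear system over $\F$ of size $(nD)^{O(D^2)}$.

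Keep the patterns $I$ whose complement generates an order ideal of size at most $e$. For each of them, output the affine space of all $f\in\mathcal{P}(t-1)$ such that $\EV(f)$ agrees with $\y$ on $I$, if it is non-empty. These spaces are contained in the list and cover it. Since $|I|\ge n-e\ge t+\varepsilon n$, Lemma~\ref{lem:wronskian} bounds their dimensions.
\end{proof}

Finally, we return to unique decoding. The $q$-ary symmetric channel with error probability $\eta$ changes each entry independently with probability $\eta$, to a uniformly random different value. Part (2) below is in the spirit of the passage from list decoding capacity to Shannon capacity in~\cite{PSW}. As $q$ grows here, we give a direct proof.

\begin{theorem}\label{thm:unique}
\begin{enumerate}
\item[(1)] If $t\le(1-\varepsilon)n$, then $HRS(\mathcal{A},V,t-1)$ has a linear subcode of codimension $O_\varepsilon(\kappa s)$ whose non-zero words have Hamming weight greater than $n-t-\varepsilon n$. The subcode can be constructed, and uniquely decoded from $(n-t-\varepsilon n)/2$ errors, in time $q^{O_\varepsilon(\kappa s)}$.
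\item[(2)] Fix $s$ and $0<\eta<1$. Let $n\to\infty$ with $\kappa$ bounded, $\log q=o(n)$ and $t\le(1-\eta-\varepsilon)n$. On the $q$-ary symmetric channel with error probability $\eta$, the transmitted word of $HRS(\mathcal{A},V,t-1)$ can be recovered in time $q^{O(1)}$ with probability $1-\exp(-\Omega(n))$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Apply Theorem~\ref{thm:hamming} to $\y=\boldsymbol{0}$ to list the non-zero messages whose codewords have weight at most $n-t-\varepsilon n$. View them as vectors in $\F^t$. We choose the coefficients $a_1,\ldots,a_t$ of a linear form in order. A vector whose last non-zero coordinate is the $k$-th is annihilated by exactly one value of $a_k$, and we take the value that annihilates the fewest such vectors. The resulting form vanishes on at most a fraction $1/q$ of the listed vectors. Repeating this with the vectors on which it vanishes, we obtain $O_\varepsilon(\kappa s)$ forms whose common kernel contains none of them. This kernel defines the subcode. It is decoded by intersecting it with the list from Theorem~\ref{thm:hamming}.

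(2) Run Algorithm~\ref{alg} with $\varepsilon/4$ and return a closest codeword in the list. Let $L=q^{O(1)}$ be the bound on the list size, and note that $q\ge n/s\to\infty$. By linearity, we may assume that zero was transmitted. Let $I$ be the set of positions where $\y$ is zero. With probability $1-\exp(-\Omega(n))$ we have $|I|\ge t+3\varepsilon n/4$, and then zero is in the list. It remains to bound the probability that some non-zero codeword $\boldsymbol{c}$ agrees with $\y$ in at least $|I|$ positions.

There are at most $L$ codewords with at least $t+\varepsilon n/4$ zero entries. Each non-zero one has weight at least $(n-t)/s=\Omega(n)$. At a position of its support, $\y$ is zero with probability $1-\eta\ge\varepsilon$ and agrees with $\boldsymbol{c}$ with probability $\eta/(q-1)=o(1)$. By Hoeffding's inequality, these codewords contribute at most $L\exp(-\Omega(n))$. This is $\exp(-\Omega(n))$ because $\log q=o(n)$.

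For the other codewords, condition on a set $I$ with $|I|\ge t+3\varepsilon n/4$. Such a codeword agrees with $\y$ in fewer than $t+\varepsilon n/4$ positions of $I$. If it has at least $|I|$ agreements, its agreement set is therefore a disjoint union $J\cup J'$ with
\[
|J|=\lceil t+\varepsilon n/4\rceil,\qquad J'\cap I=\emptyset,\qquad|J'|\ge\varepsilon n/2-1 .
\]
Fix $J$, $J'$ and the entries of $\y$ on $J$. At most $L$ codewords agree with $\y$ on $J$, and each of them agrees with $\y$ on $J'$ with probability at most $(q-1)^{-|J'|}$. The total contribution is at most $3^nL(q-1)^{1-\varepsilon n/2}\le\exp(-\Omega(n))$.
\end{proof}

\section{Conclusion}

In this paper, we have shown that HRS codes of fixed order with $t=O(p)$ are list decodable up to capacity against every columnwise algebraic error set of bounded complexity, by one algorithm that is polynomial in $q$. This includes the Hamming metric, in which their minimum distance is far from optimal. The constant $(2B/\varepsilon)^{O(1/\varepsilon)}$ in the exponent is large, so the results are asymptotic. We leave open whether Theorem~\ref{thm:large} extends to nonlinear error sets, with varieties in place of affine spaces.

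\end{document}
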